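# Fictitious-play type strategies and the uniform folk theorem: the role of the fourth player

Claude

*Autonomous unpublished manuscript*

Let $\Gamma$ be a finite game with players $k=1,\dots,N$. Player $k$ has actions $A^k=\{1,2,\dots\}$, at least two of them, mixed actions $\Delta^k$ and payoff function $u^k$. Set $A=\prod A^k$ and $\Delta=\prod\Delta^k$. Pure actions are identified with vertices, and $u=(u^1,\dots,u^N)$ is extended multilinearly to $\Delta$. When $\Gamma$ is repeated and the profiles $a_1,a_2,\dots$ are played, write

$$\bar a_n=\frac{a_1+\dots+a_n}{n}\in\Delta,\qquad \bar u_n=\frac{u(a_1)+\dots+u(a_n)}{n}.$$

Following Benaïm and Ben Arous (2003), player $k$ uses a *fictitious-play type strategy* (FTS) if there is a map $\Psi^k$ such that, for every $n\ge1$, she draws $a^k_{n+1}$ from $\Psi^k(\bar a_n^{-k})$. Such a player keeps no calendar and ignores her own past. She does not know in which order her opponents' actions came, nor which of them occurred together.

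This paper is about the following question:

*Which payoffs can such players enforce against an arbitrary deviator?*

A vector $v$ is *feasible* if it lies in the convex hull of $u(A)$. It is *individually rational* if $v^k\ge\underline v^k=\min_{x^{-k}}\max_{x^k}u^k(x)$ for every $k$. Call a group of players *large* if it contains one player with at least four actions, or two players with at least three actions, or three players.

**Theorem 1.** *Suppose that the players can be partitioned into four large groups. Let $v$ be feasible and individually rational, and let $\epsilon>0$. There exist a profile $h$ of $C^\infty$ FTS and an integer $\bar n$ with the following properties.*

(a) *Under $h$, with probability at least $1-\epsilon$, $\|\bar u_n-v\|\le\epsilon$ for all $n\ge\bar n$.*

(b) *If one player $k$ replaces $h^k$ by any behavior strategy then, with probability at least $1-\epsilon$, $\bar u^k_n\le v^k+\epsilon$ for all $n\ge\bar n$.*

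Thus smooth reactions to marginal frequencies enforce, up to $\epsilon$, everything that unrestricted strategies can, including payoffs that require correlated play. The hypothesis holds in every game with twelve or more players, and in every game in which four players have at least four actions. With two or three players the conclusion is false in general, for any number of actions (Theorem 2).

Section 1 restates Theorem 1 as a folk theorem and compares it with earlier work. Section 2 contains its proof, and Section 3 the counterexamples.

## 1. Uniform equilibria

The repeated game has perfect monitoring. Let $g_n(h)$ be the expectation of $\bar u_n$ under the strategy profile $h$. A vector $v$ is a *uniform equilibrium payoff* (see Sorin, 1992) if for every $\epsilon>0$ there are $h$ and $\bar n$ such that

$$\|g_n(h)-v\|\le\epsilon,\qquad g^k_n(\tilde h^k,h^{-k})\le v^k+\epsilon$$

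for all $n\ge\bar n$, all $k$ and all behavior strategies $\tilde h^k$. If $h$ can always be taken to consist of continuous FTS, we call $v$ a *uniform FTS equilibrium payoff*.

**Corollary 1.** *Suppose that the players can be partitioned into four large groups.*

(i) *The uniform FTS equilibrium payoffs are exactly the feasible and individually rational vectors.*

(ii) *For every such vector $v$ and every $\epsilon>0$, a single profile of $C^\infty$ FTS is an $\epsilon$-equilibrium, with normalized payoff within $\epsilon$ of $v$, for all discount factors close enough to one.*

*Proof:* Uniform equilibrium payoffs are feasible. They are individually rational because a player can best respond at each stage. The converse follows by taking expectations in Theorem 1. For (ii), the payoff for discount factor $d$ is $(1-d)^2\sum_n nd^{n-1}g_n$. This is an average of the $g_n$ in which the first $\bar n$ terms have vanishing weight as $d\to1$. **QED**

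For payoffs that need correlation, the $\epsilon$ in Theorem 1(a) cannot be removed.

**Proposition 1.** *If all players use continuous FTS and $\bar u_n\to v$ with positive probability, then $v\in u(\Delta)$.*

*Proof:* By the law of large numbers for martingales, the sequence $u(\Psi(\bar a_n))$ has Cesàro limit $v$ on some play. Its averages over $[n,(1+s)n]$ then tend to $v$ for each $s>0$. By uniform continuity, its oscillation on these intervals is small with $s$. So the sequence itself tends to $v$, and $u(\Delta)$ is closed. **QED**

The closest earlier result is Corollary 1 of Benaïm and Ben Arous (2003). For $2\times2$ games it gives exact equilibria in Lipschitz FTS for the strictly individually rational payoffs in $u(\Delta)$, when players evaluate a play by $\liminf\bar u_n$. Its proof rests on a gradient structure that is automatic only with two actions; see also Pagès (2005). These authors show that their underlying bound on a deviator's payoff fails with more actions, and they remark that it fails for the $\limsup$. Theorem 1 gives up exactness. In exchange it reaches the whole convex hull and bounds the deviator's payoff at all late dates.

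Without restrictions on strategies, Corollary 1 is the classical folk theorem (Aumann and Shapley, 1994). Other restricted classes retain information that an FTS discards. Bounded recall keeps recent action profiles (Barlo, Carmona and Sabourian, 2016). The strategies of Smale (1980) keep average payoffs, which depend on joint play; see Behrstock, Benaïm and Hirsch (2015) for many players.

Several ingredients below have precedents. That cycles of learning dynamics can correlate play goes back to the example of Shapley (1964); see also Fudenberg and Kreps (1993). Benaïm and Hirsch (1999) used the negative divergence of FTS dynamics to prove convergence in $2\times2$ games, and here it is used to enter a cycle. The threshold of four players is familiar from Byzantine agreement (Pease, Shostak and Lamport, 1980) and from unmediated communication (Bárány, 1992). Restarting a protocol with fewer suspects resembles the player elimination of Hirt, Maurer and Przydatek (2000).

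## 2. Proof of Theorem 1

Assume $|u^k|\le1$ and $\epsilon<1/20$. The letter $C$ denotes constants depending only on $\Gamma$, and it suffices to prove the theorem with $C\epsilon$ in place of $\epsilon$. Norms are Euclidean, and interiors are relative to affine hulls. Fix the partition into four large groups. For each group $G$ the polytope $\Delta^G$ has dimension at least three. A set of players is *intact* if it does not contain the deviator.

We first work in logarithmic time. A *path* is a Lipschitz function $x$ together with a measurable function $q$, both with values in $\Delta$, such that

$$\dot x=q-x .$$

Here $x$ stands for the frequencies and $q$ for the current mixed actions. Given maps $\Psi=(\Psi^j(x^{-j}))_j$, a $(k,\sigma)$*-path* is a path with $\|q^{-k}-\Psi^{-k}(x)\|\le\sigma$. It *starts near* a point $x'$ if $\|x^{-k}(0)-x'^{-k}\|\le\sigma$. It is *obedient* if both inequalities hold with player $k$ included. Set

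$$R^k(t)=\int_0^te^{s-t}\big(u^k(q(s))-v^k\big)\,ds .$$

The plan is the following. Correlation is produced by a very small and very fast cycle of the frequencies, whose phase each player reads from the others. Anyone who helps to drive the cycle can wreck it, and we do not try to tell who did. Instead we line up $N$ cycles, of which the $l$-th is driven without player $l$. If $l$ fails to follow that cycle, she is punished for ever. If anybody else misbehaves, the cycle collapses and play moves on to the next one. A deviator $k$ therefore cannot get past the $k$-th cycle. All the transitions are too short to affect average payoffs much.

### Testing one player

Choose a step function $e:\mathbf R/\mathbf Z\to A$, with at most $|A|$ steps, such that $\int u(e)=v$. Choose a smooth $p_*:\mathbf R/\mathbf Z\to\operatorname{int}\Delta$ with $\int\|p_*-e\|\le\epsilon$, and let $x_*=\int p_*$. Fix $\kappa\in(0,\epsilon)$ such that $p_*$ stays at distance more than $4\kappa$ from $\partial\Delta$.

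Let $b$ be the profile at which everybody plays action 1. Let $o\in\operatorname{int}\Delta$ lie on the line from $b$ through $x_*$, beyond $x_*$. By default the players will play $o$, which generates the flow

$$D_tx=o+e^{-t}(x-o).$$

Given a player $l$, the *suspect*, dissolve her group and add its other members to one of the three remaining groups. This gives three large *teams*, indexed by subscripts $i=1,2,3$. Choose a unit vector $w_i$ tangent to the polytope $\Delta_i$ of team $i$ as follows.

- If some member has at least four actions, $w_i$ is supported on one such member and is proportional to $(1,1,-1,-1,0,\dots,0)$.
- Otherwise $w_i$ has a nonzero component on each member and is not parallel to $o_i-b_i$.

In the first case too, $w_i$ is not parallel to $o_i-b_i$. Moreover, if two mixed actions $p,q$ of the chosen member differ by a multiple of $w_i$, then

$$\|q-a\|\le3\|p-a\|\quad\text{for every pure action }a. \tag{1}$$

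Indeed two coordinates decrease from $p$ to $q$, and one of them is not that of $a$.

**Proposition 2.** *Fix a suspect $l$. Let $m\in\operatorname{int}\Delta$ satisfy $\max_a u^l(a,m^{-l})\le v^l+\epsilon$. Let $\|c-x_*\|<\kappa$, and let $0<\tau\le\epsilon$ satisfy $D_{-\tau}c\in\operatorname{int}\Delta$. Assume that $w_i$, $o_i-c_i$, $m_i-c_i$ are linearly independent for each team. Put*

$$\Sigma=[D_{-\tau}c,D_\tau c]\cup[c,m].$$

*For every $\rho>0$ there are smooth maps $\Psi^j:\Delta^{-j}\to\Delta^j$, a point $x_{\rm in}$ within $\rho$ of $D_{-\tau}c$, and $\sigma>0$ with the following properties.*

(i) *$\Psi^j(x^{-j})=o^j$ unless two groups $G$ not containing $j$ satisfy $\operatorname{dist}(x^G,[c,m]^G)<\rho$.*

(ii) *For each $(k,\sigma)$-path starting near $x_{\rm in}$ there is $t_*\in[0,\infty]$ such that $R^k(t)\le C\epsilon$ and $\operatorname{dist}(x^{-k}(t),\Sigma^{-k})\le\rho$ for all finite $t\le t_*$. If $t_*<\infty$, then $k\ne l$ and $\|x^{-k}(t_*)-(D_\tau c)^{-k}\|\le\rho$.*

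(iii) *On an obedient path starting near $x_{\rm in}$, $|R^j(t)|\le C\epsilon$ for all $j$ and $t$.*

The next four subsections prove this proposition.

### The cycle

Let $Y_i$ be the space of vectors tangent to $\Delta_i$ and orthogonal to $w_i$. Its dimension is at least two. Let $y_i=\pi_ix_i$ be the orthogonal projection of $x_i-o_i$ on $Y_i$, and write $y=\pi x\in Y=Y_1\times Y_2\times Y_3$. Choose affine functions $\zeta_i,\nu_i$ of $x_i$ with the following values:

| | $c_i$ | $c_i+w_i$ | $o_i$ | $m_i$ |
|---|---|---|---|---|
| $\zeta_i$ | 0 | 1 | 0 | 1 |
| $\nu_i$ | 0 | 0 | 1 | 1 |

The coordinates $y$ will carry the phase of the cycle, while $\zeta_i$ will store evidence against the suspect. Note that $\nu_i$ is a function of $y_i$.

Fix $\delta\in(0,\epsilon\kappa]$, small compared with $\rho$. For small $T\le\epsilon$ define the $T$-periodic curves

$$\gamma(\theta)=c+T\int_0^{\theta/T}(p_*-x_*),\qquad p=\gamma+\dot\gamma .$$

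If $T$ is small enough, then

$$\|p(\theta)-p_*(\theta/T)\|<2\kappa,\qquad \|\gamma-c\|<\delta,\qquad |\zeta_i(\gamma_i)|,\ |\nu_i(\gamma_i)|<\delta/10 . \tag{2}$$

In particular $\int_0^T\|p(\theta)-e(\theta/T)\|\,d\theta\le C\epsilon T$. We may take $\gamma$ as close to $c$ as we wish, given $\rho$ and $\tau$.

Write $\hat\gamma=\pi\gamma$ and $\hat p=\pi p=\hat\gamma+\dot{\hat\gamma}$. Since $\pi_ic_i\ne0$, no $\hat\gamma_i$ vanishes. After a $C^1$-small perturbation of $\gamma$, which preserves (2), we may assume the following.

- **(G1)** $\dot{\hat\gamma}_i$ and $\hat p_i$ never vanish. The sets $S_i$ of phases at which $\hat\gamma_i$ and $\hat p_i$ are linearly dependent are finite and pairwise disjoint.
- **(G2)** For $i\ne j$ and distinct phases $\theta,\theta'$, the vectors $(\hat\gamma_i,\hat\gamma_j)(\theta)$ and $(\hat\gamma_i,\hat\gamma_j)(\theta')$ are linearly independent.
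- **(G3)** There are at most countably many pairs of distinct phases with $\hat\gamma_j(\theta)=\hat\gamma_j(\theta')$. For each such pair and each $i\ne j$, $\hat\gamma_i(\theta')$ and $\hat p_i(\theta)$ are linearly independent.
- **(G4)** Suppose that removing one player from team $i$ leaves a nonempty set $H$. Then $p^H(\theta)-o^H\notin\mathbf Rw_i^H$ for all but finitely many phases.

This follows from the multijet transversality theorem (Golubitsky and Guillemin, 1973, Chapter II): a generic curve has its jets at one or two distinct points transverse to given submanifolds. The excluded events have codimension at least two when they involve one phase, and at least three when they involve two. The events allowed on a discrete set have codimension at least one and at least two, respectively. For (G4), largeness of the team gives $\dim\Delta^H\ge2$ whenever $w_i^H\neq0$.

By (G1) and (G2), the curve $\hat\gamma_{-i}$ traced by the two teams other than $i$ is embedded. So there are smooth maps $P_i(y_{-i})$, $L_i(y_{-i})$ and $P^l(y)$ whose values at $y=\hat\gamma(\theta)$ are $p_i(\theta)$, $\gamma^l(\theta)$ and $p^l(\theta)$. We take $P^l$ with values in $\Delta^l$, and $P_i$ with values in $\Delta_i$ at distance more than $\kappa$ from the boundary.

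**Lemma 1.** *The maps $P_i$ can be chosen so that $\hat\gamma$ is an asymptotically stable periodic orbit of the system $\dot y_i=\pi_iP_i(y_{-i})-y_i$, $i=1,2,3$.*

*Proof:* Let $V=\dot{\hat\gamma}(0)$ and $Q=Y/\mathbf RV$. The vector field has divergence $-\dim Y$, so the map $M$ induced on $Q$ by the monodromy has determinant in $(0,1)$. Hence $sM^{-1}\in SL(Q)$ for some $s\in(0,1)$.

Call $\mathrm{Id}+\xi\otimes\ell$ a *shear* if, for some $i$, $\xi\in Y_i$ and the linear form $\ell$ vanishes on $Y_i$ and on $V$. We claim that shears generate $SL(Q)$. Take a basis of each $Y_i$ containing $V_i$, and drop $V_1$ to get a basis of $Q$. Adding a multiple of one coordinate to a coordinate of another team is a shear, except when the source is $V_2$ or $V_3$ and the target belongs to team 1. Since $\dim Y_i\ge2$, the directed graph of these allowed operations is strongly connected. Commutators then give all elementary matrices, which proves the claim.

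Given a shear, extend $\ell$ to a smooth family of forms $\ell_\theta$ on $Y_{-i}$ that vanish on $\dot{\hat\gamma}_{-i}(\theta)$. Near the curve, add to $P_i$ the term

$$f(\theta)\,\ell_\theta\big(y_{-i}-\hat\gamma_{-i}(\theta)\big)\,\xi ,$$

where $\theta$ is the phase of the nearest point and $f\ge0$ is a bump function of integral one. Cut this term off close enough to the curve to respect the range of $P_i$. The orbit $\hat\gamma$ is unchanged, and its variational equation gains the term $f(t)\,\xi\otimes\ell_t$.

Write $sM^{-1}$ as a product of shears, and use bumps with consecutive disjoint supports in a short interval after phase 0. As this interval shrinks, the new monodromy on $Q$ tends to $s\,\mathrm{Id}$. So all nontrivial Floquet multipliers can be placed inside the unit circle. **QED**

Fix such maps. They will be used only within distance $\eta$ of the cycle. The next lemma says that as $\eta\to0$ a deviator has essentially two options: to follow the cycle at full speed, or to leave it for good.

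**Lemma 2.** *Let $J$ be a set of two or three teams. Along a sequence $\eta\to0$, let $y^\eta$ be uniformly Lipschitz curves in $Y$ converging locally uniformly to $y$ on a time interval. For $i=1,2,3$, let $\lambda^\eta_i(t)\in[0,1]$ be measurable, and zero unless $y^\eta_{-i}(t)$ is within $\eta$ of the curve $\hat\gamma_{-i}$. Suppose that, uniformly,*

$$\dot y^\eta_i=\lambda^\eta_i\,\pi_iP_i(y^\eta_{-i})-y^\eta_i+o(1),\qquad i\in J .$$

*Then the set $I$ of times at which $y_J$ lies on the curve $\hat\gamma_J$ is an interval, possibly empty. Off $I$, $\lambda_i^\eta\to0$ almost everywhere for every $i$. In the interior of $I$, $y(t)=\hat\gamma(\theta(t))$ with $\dot\theta=1$, and $\lambda_i^\eta\to1$ in $L^1_{\rm loc}$ for $i\in J$.*

*Proof:* Let $E_i$ be the set of times at which $y_{-i}=\hat\gamma_{-i}(\theta_i)$ for some phase $\theta_i$, which is then unique. Off $E_i$ we have $\lambda^\eta_i\to0$. If $\lambda_i$ is a weak* limit point of $\lambda_i^\eta$, then

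$$\dot y_i=\lambda_i\hat p_i(\theta_i)-y_i,\qquad i\in J,$$

the first term being absent off $E_i$. We use two standard facts about a Lipschitz curve. Its derivative is tangent to a submanifold at almost every time it spends there, and it vanishes at almost every time spent in a countable set. Null sets of times are discarded below.

Let $t\in E_i$ and $j\in J\setminus\{i\}$. Then $\dot y_{-i}=s\dot{\hat\gamma}_{-i}(\theta_i)$ for some real $s$, and $s=0$ if $\theta_i\in S_j$. If $t\notin E_j$, then $\dot y_j=-\hat\gamma_j(\theta_i)\ne0$, which forces both $s\ne0$ and $\theta_i\in S_j$. Hence $t\in E_j$. So almost every $t\in E_1\cup E_2\cup E_3$ belongs to $E_j$ for all $j\in J$.

At such a time take distinct $i,j\in J$, and suppose that $\theta_i\ne\theta_j$. These phases form a double point of the curve of the third team. Then $y_i=\hat\gamma_i(\theta_j)$ lies in a countable set, so $0=\lambda_i\hat p_i(\theta_i)-\hat\gamma_i(\theta_j)$. This contradicts (G3).

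Thus $y=\hat\gamma(\theta)$ and $\dot y=s\dot{\hat\gamma}(\theta)$ for some $\theta$ and $s$. It follows that

$$(\lambda_j-s)\,\hat p_j(\theta)=(1-s)\,\hat\gamma_j(\theta),\qquad j\in J .$$

By (G1), $\theta\notin S_j$ for some $j\in J$, so $s=1$. Then $\lambda_j=1$ for all $j\in J$.

In particular $E_1\cup E_2\cup E_3$ coincides with $I$ up to a null set. Off the closed set $I$ we have $\dot y_J=-y_J$, and by (G2) this motion cannot lead from the curve back to it. So $I$ is an interval. Finally, weak* convergence to 1 of functions bounded by 1 implies convergence in $L^1_{\rm loc}$. **QED**

### The strategies

Choose smooth functions with values in $[0,1]$ as follows.

- $\psi$ is nondecreasing, equals 0 on $(-\infty,1]$ and equals 1 on $[2,\infty)$.
- $\phi$ equals 1 on $[-1,5]$ and 0 outside $[-2,6]$.
- $\omega_i(x_i)$ equals 1 within $\rho/4$ of $[c_i,m_i]$ and 0 beyond distance $\rho/2$.
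- $\chi_i(y_{-i})$ equals 1 near the curve $\hat\gamma_{-i}$ and 0 beyond distance $\eta$.

Only $\chi_i$ depends on $\eta$. With products running over the two teams $j\ne i$, set

$$\lambda_i=\chi_i\prod_j\phi(\zeta_j/\delta),\qquad \beta_i=\prod_j\psi(\zeta_j/\delta)\,\psi(\nu_j/\delta)\,\omega_j,$$

$$\alpha_i=1-\Big[1-\psi\Big(\frac{\|x^l-L_i\|^2}{\epsilon^2T^2}\Big)\Big]\Big[1-\prod_j\psi(\zeta_j/\delta)\Big].$$

Define

$$\Psi_i=o_i+\lambda_i\,(P_i+\kappa\alpha_iw_i-o_i)+\beta_i\,(m_i-o_i),$$

$$\Psi^l=o^l+\Big(1-\prod_{i=1}^3(1-\lambda_i)\Big)(P^l-o^l).$$

The *alarm* $\alpha_i$ is on when the suspect is out of place, or when both other teams already hold evidence against her. The factor $\beta_i$ starts the punishment.

Let $\eta$ be small. Then $\lambda_i>0$ implies $\nu_j<\delta/5$ and $\|x_j-c_j\|\le C\delta$ for $j\ne i$, whereas $\beta_i>0$ implies $\nu_j>\delta$. So $\lambda_i\beta_i=0$, $\Psi$ takes values in $\Delta$, and (i) holds. No player's action depends on her own frequency.

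Where all $\zeta_j\in[-\delta,5\delta]$ and all $\nu_j\le\delta$, the equation $\dot x=\Psi(x)-x$ projects to

$$\dot y_i=\chi_i(y_{-i})\,\pi_iP_i(y_{-i})-y_i,\qquad i=1,2,3. \tag{3}$$

Fix a closed ball $W$ centered at $0\in Y$ such that, for small $\eta$, all the $\chi_i$ vanish on $2W$.

**Lemma 3.** *Along some sequence $\eta\to0$ there are points $x_{\rm in}^\eta$ and numbers $\sigma=\sigma(\eta)\in(0,\eta)$ with the following properties.*

(a) *$x^\eta_{\rm in}\to x_0=D_{-\tau'}\gamma(\theta_0)$ for some phase $\theta_0$ and some $\tau'\in(0,2\tau)$.*

(b) *$\|x_0-D_{-\tau}c\|<\rho/2$, and the set $\mathcal I=\{D_t\gamma(\theta):-\tau'\le t\le\tau,\ \theta\in\mathbf R\}$ lies within $\rho/2$ of $\Sigma$.*

(c) *A curve that starts within $\sigma$ of $\pi x^\eta_{\rm in}$ and solves (3) with an error of norm at most $\sigma$ never meets $W$.*

*Proof:* The flow $\Phi$ of (3) is complete, and its divergence is $-\dim Y$ everywhere. The points whose backward orbit stays in a ball $B$ belong to $\Phi_t(B)$ for every $t>0$, so they form a null set. By Lemma 1 the cycle has an open basin. Hence some orbit converging to the cycle is unbounded in the past. As $\gamma$ is close to $c$, this orbit contains a point $y^\eta$ of norm $e^\tau\|\pi c\|$. It never meets $2W$, whose points converge to 0.

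Let $y^\eta\to y^0$ along a subsequence, and apply Lemma 2 to a limit of the forward orbits. If $I$ were empty, this limit would be $e^{-t}y^0$, which enters $W$. So $y^0=e^{\tau'}\hat\gamma(\theta_0)$, with

$$e^{\tau'}=e^\tau\,\|\pi c\|/\|\hat\gamma(\theta_0)\|.$$

Put $x_{\rm in}^\eta=x_0+y^\eta-y^0$. This gives (a) and (b), provided $\gamma$ was taken close enough to $c$. Part (c) holds for small $\sigma$, because the orbit of $y^\eta$ avoids $2W$ and converges to an asymptotically stable cycle. **QED**

We show that (ii) and (iii) hold for all small $\eta$ in this sequence. The argument is by compactness. For each $\eta$ take a $(k,\sigma)$-path starting near $x^\eta_{\rm in}$ and a finite time $t_\eta$, and move the origin of time to $t_\eta$. Along a subsequence, $-t_\eta\to t_-\in[-\infty,0]$, $x$ converges locally uniformly, and $q$ converges weak*. We call the result a *limit path*.

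If $t_-$ is finite, then $x^{-k}(t_-)=x_0^{-k}$. If $q^{-k}$ converges in $L^1_{\rm loc}$ before time 0, then by multilinearity

$$R^k(t_\eta)\to\int_{t_-}^0e^s\big(u^k(q(s))-v^k\big)\,ds. \tag{4}$$

So a bound that holds at time 0 on all limit paths holds for small $\eta$, up to an arbitrarily small error, at all the times $t_\eta$ under consideration.

### Deviations by a player other than the suspect

Let $k\ne l$, and let $J$ consist of the two intact teams. On $\mathcal I$ we have $|\zeta_i|<\delta/2$ and $y_i\neq0$. Fix $r\in(0,\rho/2)$ such that $\zeta_i<\delta$ and $y_i\ne0$ for $i\in J$ whenever $x^{-k}$ is within $r$ of $\mathcal I^{-k}$. Let $t_*$ be the first time at which

$$\|x^{-k}-(D_\tau c)^{-k}\|\le\rho\quad\text{or}\quad\operatorname{dist}(x^{-k},\mathcal I^{-k})\ge r .$$

Every team watches an intact team. So before $t_*$ we have $\beta_i=0$ and $\prod_{j\neq i}\psi(\zeta_j/\delta)=0$ for all $i$.

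Consider a limit path with $t_\eta\le t_*$, restricted to times up to 0, and apply Lemma 2. Off $I$, everybody except $k$ plays $o$. If $t_-$ is finite, then by (G2) the interval $I$, if it is reached, begins at time $t_-+\tau'$ with $x^{-k}=\gamma^{-k}(\theta_0)$. If $t_-=-\infty$, then $I$ is unbounded below, since a nonzero solution of $\dot y_J=-y_J$ is unbounded in the past.

On $I$ the suspect plays $p^l(\theta)$, so $x^l-\gamma^l(\theta)$ is proportional to $e^{-t}$. This difference vanishes at the left end of $I$, or else is bounded on a left half-line. In both cases it is zero. So all alarms are off, and the intact teams play $p(\theta)$.

Now let $i$ be the team of $k$. Since $y_i=\hat\gamma_i(\theta)$, we have $q_i-p_i(\theta)\in\mathbf Rw_i$. The set $H$ of her teammates plays $o^H+\lambda(p^H-o^H)$, where $\lambda$ is a weak* limit of $\lambda_i$. If $H\ne\emptyset$, then (G4) gives $\lambda=1$ almost everywhere.

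Thus, on $I$, the mixed actions of all players other than $k$ converge in $L^1_{\rm loc}$ to $p^{-k}(\theta)$, and $x^{-k}=\gamma^{-k}(\theta)$ as before. Moreover $q^k=p^k(\theta)$ unless $w_i$ is supported on $k$, in which case (1) applies. Either way,

$$\int_K\|q(t)-e(\theta(t)/T)\|\,dt\le C\epsilon T$$

for each interval $K\subset I$ of length $T$. So the mean of $u^k(q)$ over $K$ is within $C\epsilon$ of $v^k$.

After $I$, $x^{-k}$ follows the default flow. It does so for a time less than $\tau$, because $\|D_\tau\gamma(\theta)-D_\tau c\|<\delta<\rho$. Hence $x^{-k}(0)\in\mathcal I^{-k}$. So for small $\eta$ the second alternative in the definition of $t_*$ never occurs.

Finally, the time spent off $I$ is at most $3\tau\le3\epsilon$, and $e^s$ varies by a factor at most $e^\epsilon$ over each period. So (4) is at most $C\epsilon$. This proves (ii) for $k\ne l$.

### Deviations by the suspect

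Let $k=l$ and $t_*=\infty$. We distinguish three phases.

*Gathering evidence.* Let $t_1$ be the first time at which some $\zeta_i\notin(-\delta,5\delta)$ or some $\nu_i\ge\delta$. Until $t_1$, $y$ solves (3) with error at most $\sigma$. Continued afterwards as an exact solution, it never meets $W$.

Consider a limit path with $t_\eta\le t_1$, and apply Lemma 2 to these continued curves, with all three teams. Since $W$ is avoided, $I$ is unbounded above. As before, it begins at $t_-+\tau'$ or is unbounded below. On $I$, up to time 0, we therefore have

$$q_i=p_i(\theta)+\kappa\alpha_iw_i,\qquad x_i=\gamma_i(\theta)+z_iw_i,\qquad z_i(t)=\kappa\int_{I\cap(-\infty,t]}e^{s-t}\alpha_i\,ds. \tag{5}$$

By (2), $|\zeta_i-z_i|<\delta/10$, so $0\le z_i\le6\delta$.

On the cycle all the $L_i$ agree, so the first bracket in $\alpha_i$ is the same for the three teams. If $z_i-z_j>\delta/5$, then $\zeta_i>\zeta_j$, and hence $\alpha_i\le\alpha_j$. In that case $\frac d{dt}(z_i-z_j)\le-(z_i-z_j)$. Going backward in time, this contradicts either the initial value zero or boundedness. Thus

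$$|z_i-z_j|\le\delta/5. \tag{6}$$

Let $F$ be the set of times $s\le0$ in $I$ at which $\|x^l-\gamma^l(\theta)\|>2\epsilon T$. On $F$ the alarms equal 1, so (5) gives

$$\int_Fe^s\,ds\le6\delta/\kappa\le6\epsilon .$$

Let $K\subset I\cap(-\infty,0]$ be an interval of length $T$. If $K\not\subset F$, the Lipschitz bound gives $\|x^l-\gamma^l\|\le2\epsilon T+C|K\cap F|$ throughout $K$. Now

$$q^l-p^l=\Big(\frac d{dt}+1\Big)(x^l-\gamma^l).$$

So the integral of $q^l-p^l$ over any subinterval of $K$ has norm at most $C(\epsilon T+|K\cap F|)$. Apply this to the at most $|A|+1$ subintervals on which $e(\theta/T)$ is constant. Since $\int_K\|q^{-l}-e^{-l}\|\le C\epsilon T$ and $u^l$ is linear in $q^l$, we get

$$\int_K\big(u^l(q)-v^l\big)\,dt\le C\big(\epsilon T+|K\cap F|\big).$$

This also holds, trivially, when $K\subset F$. Summing over periods shows that (4) is at most $C\epsilon$. Hence $R^l\le C\epsilon$ up to time $t_1$.

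*Leaving the cycle.* Suppose that $t_1<\infty$, and take $t_\eta=t_1$. By (2) and (5), the only stopping condition that can hold at time 0 on the limit path is $\max_i\zeta_i=5\delta$. By (6), every $z_i(0)\ge4.7\delta$.

Let $t_2$ be the first time after $t_1$ at which some $\nu_i=\delta$. Until then all $\beta_i=0$, so Lemma 2 applies to the paths themselves. While the limit path stays on the cycle, all $\zeta_i\ge2\delta$, so the alarms equal 1 whatever the suspect does. Hence $\dot z_i=\kappa-z_i\ge\kappa/2$. But $\lambda_i\to1$ on the cycle, which requires all $\zeta_j\le6\delta$. The cycle is therefore left within time $4\delta/\kappa$.

The teams then follow the default flow, along which $\dot\nu_i=1-\nu_i$ and $\dot\zeta_i=-\zeta_i$. Some $\nu_i$ reaches $\delta$ within a further time $2\delta$. So for small $\eta$ we have $t_2-t_1\le7\epsilon$, and at time $t_2$

$$\nu_i>\delta/2,\qquad\zeta_i>4\delta,\qquad\|x_i-c_i\|\le C\delta\qquad(i=1,2,3).$$

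*Punishment.* No limit is needed here. As long as all $\nu_j>\delta/5$, we have $\lambda_i=0$ and $\Psi_i\in[o_i,m_i]$. Then $\dot\nu_i=1-\nu_i+O(\sigma)$ and $\dot\zeta_i\ge-\zeta_i-O(\sigma)$. At time $t_2+3\delta$, each $x_i$ therefore lies in the interior of the convex set

$$Z_i=\{\nu_i\ge2\delta,\ \zeta_i\ge2\delta,\ \operatorname{dist}(\cdot,[c_i,m_i])\le\rho/4\}.$$

On $Z_1\times Z_2\times Z_3$ we have $\Psi_i=m_i\in\operatorname{int}Z_i$, so the path never leaves this set. From then on $u^l(q)\le v^l+2\epsilon$, and $x^{-l}$ stays within $C\delta+\sigma$ of $[c,m]^{-l}$. In the earlier phases $x^{-l}$ was close to $\mathcal I^{-l}$ or within $C\delta$ of $c^{-l}$. This proves (ii) for $k=l$.

For (iii), repeat the first phase with $\delta$ in place of $5\delta$ in the definition of $t_1$. On a limit of obedient paths, $x^l=\gamma^l(\theta)$ on $I$. Then $\alpha_i=0$, $z_i=0$ and $q=p(\theta)$. So $t_1=\infty$ for small $\eta$, and (4) is at most $C\epsilon$ in absolute value for every player. This completes the proof of Proposition 2. **QED**

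### Chaining the tests

Let $\Lambda$ be the line through $b$ and $o$. By individual rationality, for each $l$ there is a nonempty open set of points $m(l)\in\operatorname{int}\Delta$ with $\max_au^l(a,m(l)^{-l})\le v^l+\epsilon$. Since groups have dimension at least three, we can choose these points so that:

- $m(l)_i\notin\Lambda_i+\mathbf Rw_i$ for each team $i$ associated with the suspect $l$;
- $\Lambda^G$, $m(l)^G$ and $m(l')^G$ are not coplanar, for each group $G$ and all $l\ne l'$.

Choose $\tau\le\epsilon$ so small that the points $D_{2l\tau}x_*$, $l=1,\dots,N$, are at distance less than $\kappa$ from $x_*$. In the coordinates of any one group, the *branches* $[D_{2l\tau}x_*,m(l)]$ are pairwise disjoint, and each meets $\Lambda$ only at its base.

Choose also $t_0>0$ such that $D_{\tau-t_0}x_*$ is an interior point very close to $b$. Precisely, each player should give action 1 more weight there than $3/4$, and more than she does at any $m(l)$.

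Apply Proposition 2 for $l=N,N-1,\dots,1$, in this order. For $l=N$ take $c(N)=D_{2N\tau}x_*$ and a small $\rho(N)$. For $l<N$ take

$$c(l)=D_{-\tau}x_{\rm in}(l+1),\qquad\rho(l)=\min\{\sigma(l+1),\rho(N)\}.$$

As $\rho(N)\to0$, $c(l)\to D_{2l\tau}x_*$. So the hypotheses of the proposition hold. Moreover, for $l'\neq l$, the distance between $\Sigma(l)^G$ and $[c(l'),m(l')]^G$ exceeds $4\rho(N)$. Define

$$\Psi=o+\sum_l(\Psi(l)-o).$$

For a given player at most one term of the sum is nonzero. This follows from (i), because two pairs chosen among the three groups not containing her must overlap. So $\Psi$ takes values in $\Delta$. Also by (i), $\Psi=\Psi(l)$ whenever three groups are within $2\rho(N)$ of $\Sigma(l)$.

Let $\hat x=D_{-t_0}x_{\rm in}(1)$, and let $\sigma\le\min_l\sigma(l)$ be small. Consider a $(k,\sigma)$-path for $\Psi$ starting near $\hat x$. Until time $t_0$ the three intact groups stay far from all the branches, so $x^{-k}$ follows the default flow up to an error $\sigma$. At time $t_0$ the path therefore starts near $x_{\rm in}(1)$.

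By (ii), it then remains a path for $\Psi(1)$ until its exit time $t_*$. If $t_*<\infty$, it starts at that time near $x_{\rm in}(2)$, and so on. It never exits the $k$-th test. Adding the contributions of at most $N$ tests gives

$$R^k(t)\le C\epsilon+2e^{t_0-t}\quad\text{for all }t\ge0. \tag{7}$$

An obedient path never exits the first test. By (iii), it satisfies (7) with $|R^k|$ in place of $R^k$, for every $k$.

If $\rho(N)$ and $\sigma$ are small, we also have the following. For $t\ge\log(3/2)$, each intact group $G$ stays in a fixed compact set $K^G\subset\operatorname{int}\Delta^G$, on which every member gives action 1 less weight than at $\hat x$.

### Back to the repeated game

It remains to bring the frequencies close to $\hat x$ at a late date $n_0$, without a calendar. For large $n_0$ choose positive integers $r^j(a)$, $a\in A^j$, with sum $n_0$, such that $r^j(a)/n_0\to\hat x^j(a)$ and $r^j(1)$ is prime. This is possible by the prime number theorem.

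The *script* of player $j$ plays action 1 exactly $r^j(1)$ times, and then each other action $a$ exactly $r^j(a)$ times. In each group one member, the *timer*, moves one copy of action 2 to the front of her script. Let $s_n$ be the profile of frequencies after $n\le n_0$ scripted stages.

At each stage the timer's counts have greatest common divisor one. Hence the points $s_n^G$ are distinct, and group $G$ can have frequency $s^G_n$ only at dates that are multiples of $n$. If $n\le3n_0/4$, then $s_n^G\in\partial\Delta^G$. If $n>3n_0/4$, then $2n>3n_0/2$, and the timer's weight on action 1 is at least its value at $\hat x$, minus $o(1)$.

For large $n_0$, the points $s^G_n$ with $n<n_0$ therefore lie outside a fixed neighborhood of $K^G$. Furthermore, a group that has completed its script cannot visit them at any date in $[n_0,3n_0/2]$, because all its counts are positive. Surround these points by disjoint balls so small that both statements hold for the balls.

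Now modify $\Psi^j$ by smooth bump functions. When two groups not containing $j$ are at $s_n^G$, with $n<n_0$, player $j$ takes her scripted action for stage $n+1$. Nothing is changed unless two such groups are in the balls of the same index $n$. Let $h$ be the resulting profile of FTS, with the scripted actions at stage 1. Whatever player $k$ does, the others complete their scripts.

Let $q_n$ be the mixed profile used at stage $n+1$, and put $t_n=\log(n/n_0)$. Define a path by $x(0)=\bar a_{n_0}$ and $q(t)=q_n$ on $[t_n,t_{n+1})$. Then

$$\bar a_n-x(t_n)=\frac1n\sum_{s=n_0}^{n-1}(a_{s+1}-q_s),$$

$$\bar u^k_n-v^k-R^k(t_n)=\frac1n\sum_{s=n_0}^{n-1}\big(u^k(a_{s+1})-u^k(q_s)\big)+\frac{n_0}n(\bar u^k_{n_0}-v^k).$$

Both sums are martingales with bounded increments. Fix $\sigma'>0$. By Azuma's inequality, if $n_0$ is large, then with probability at least $1-\epsilon$ these sums have norm at most $\sigma'n$ for all $n\geq n_0$. This holds uniformly over the strategies of player $k$.

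Choose $\sigma'\le\epsilon$ small in terms of $\sigma$, of the Lipschitz constant of the unmodified $\Psi$, and of the neighborhoods of the sets $K^G$. Then choose $n_0$. On the event just described, $(x,q)$ is a $(k,\sigma)$-path starting near $\hat x$ until an intact group first enters one of the balls. This cannot happen by date $3n_0/2$. It cannot happen later either, since the group is then within $\sigma'$ of $K^G$.

So (7) holds for all $t$. For $\bar n$ large enough this gives part (b) of Theorem 1, and the two-sided bound for obedient paths gives part (a). **QED**

**Remarks:**

- No genericity of the payoffs is needed. In particular, every game with at least four players satisfies the hypothesis once each player may attach one payoff-irrelevant bit to her action.
- We do not claim subgame perfection, and the proof gives no useful bound on the derivatives of the strategies.

## 3. Fewer than four players

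In each test of Section 2, three teams drive the cycle and watch a fourth party. The following examples show that four players are really needed.

**Theorem 2.** *Let $N\in\{2,3\}$ and $M\ge2$. There is an $N$-player game with $M$ actions per player that has a feasible vector $v$, with $v^k>\underline v^k$ for all $k$, which is not a uniform FTS equilibrium payoff. For $N=3$ one can take $v\in u(\Delta)$.*

*Proof for three players:* A prize worth 1 is awarded at each stage. Players 2 and 3 each have one action *claim*, and their other actions are *passes*. Each action of player 1, the judge, names player 2 or player 3, and both names are available. A sole claimant gets the prize. If both claim, it goes to the one named. If nobody claims, the judge keeps it.

All the $\underline v^k$ are zero, and $v=(4/5,1/10,1/10)\in u(\Delta)$. Suppose that the judge uses an FTS $h^1$, continuous or not, and let $h^2,h^3$ be arbitrary. We construct $\tilde h^2$ and $\tilde h^3$ such that, for every $n$,

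$$5\,g^2_n(h^1,\tilde h^2,h^3)+3\,g^3_n(h^1,h^2,\tilde h^3)\ge1. \tag{8}$$

Then at each horizon one of the two deviations earns at least $1/8>1/10$. As in Fischer, Lynch and Merritt (1986), we build two plays that the judge can rarely tell apart. Player 2 deviates in play I, and player 3 deviates in play II.

At each stage make four conditionally independent draws:

- an action $\alpha$ from $h^2$, applied to the history of play II;
- an action $\beta$ from $h^3$, applied to the history of play I;
- a fair coin;
- a uniform variable that generates the judge's action in both plays.

Player 3 plays $\beta$ in both plays, and player 2 plays $\alpha$ in play II. In play I, player 2 keeps a stock of postponed passes. If $\alpha$ is a pass, she first adds it to the stock. If the stock is now nonempty and the coin shows heads, she removes a pass and plays it. Otherwise she claims. Conditioning the deviator's action on the history of her own play defines $\tilde h^2$ and $\tilde h^3$.

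Let $g^2,g^3$ be the two payoffs in (8). Let $f_\alpha,f_\beta$ be the expected frequencies of passes among the first $n$ draws of $\alpha$ and of $\beta$. Player 2 wins in play I when the coin shows tails and $\beta$ is a pass, so $g^2\ge f_\beta/2$. Player 3 wins in play II when $\alpha$ is a pass and $\beta$ is not, so $g^3\ge f_\alpha-f_\beta$. Hence

$$f_\alpha\le2g^2+g^3 .$$

Call a stage *busy* if the stock is nonempty when the coin is consulted. A busy stage removes a pass with probability $1/2$, so busy stages have expected frequency at most $2f_\alpha$.

At any other stage, the past frequencies of players 2 and 3 are the same in the two plays. The judge therefore acts alike in both, and player 2 claims in both. So the two profiles coincide, and the prize goes to player 2 or player 3. Hence

$$g^2+g^3\ge1-2f_\alpha\ge1-4g^2-2g^3,$$

which is (8). **QED**

*Proof for two players:* Take the symmetric prisoner's dilemma with

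$$u^1(c,c)=2,\quad u^1(d,c)=5,\quad u^1(c,d)=0,\quad u^1(d,d)=1,$$

and replicate actions if $M>2$. The vector $v=(3/2,7/2)$ is feasible, and $\underline v^1=\underline v^2=1$.

Suppose that player 2 uses a continuous FTS which cooperates with probability $f(x)$ at frequency $x$. By playing $x$ independently at each stage, player 1 earns at least $2f(x)$ in the limit. If no deviation earns her more than $8/5$, then $f\le4/5$ everywhere.

The expected frequencies of outcomes up to stage $n$ then satisfy $\mu_{dc}\le4\mu_{dd}+1/n$. Since $5-g_n^1-g_n^2=\mu_{cc}+3\mu_{dd}$, we obtain

$$g^1_n=2\mu_{cc}+5\mu_{dc}+\mu_{dd}\le7\,(5-g_n^1-g_n^2)+5/n .$$

For large $n$ this keeps $g_n$ away from $v$. **QED**

**Remarks:**

- Take the prize game with $M=4$, and add a fourth player who has four actions, payoff zero and no influence on the payoffs of the others. By Theorem 1, the division $(4/5,1/10,1/10)$ becomes enforceable.
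- Games with four to eleven players whose action sets are too small to form four large groups are covered by neither theorem. We leave them open.
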